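\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Randomized Distributed Mean Estimation:\\ The Optimal Cost to a Fraction of a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits $n$ nodes must send for a server to form an unbiased estimate of the mean of their vectors in $\R^d$, with no statistical assumption on the vectors. Let $R$ be the average squared norm. We prove that the least expected cost of mean squared error $\omega R/n$, over all interactive protocols with shared randomness, is
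\[
\frac{d-1}{2}\log_2\Big(1+\frac1\omega\Big)+\frac12\log_2\frac{2\pi d}{1+\omega}-\gamma\log_2e+O\Big(\frac{\ln^2d+\omega}{d}\Big)
\]
bits per node, for every $n$ and every $\omega\le\frac1{20}\sqrt{d/\ln d}$. Here $\gamma$ is Euler's constant. For messages of fixed size the formula holds with error $o(1)$ whenever $\omega=o(d)$. The lower bound rests on a geometric fact: in high dimension, no arrangement of small congruent caps covers asymptotically more of the sphere than a random one, however many caps there are. The same method shows that Zador's random coding bound on the quantization constant of $\R^d$ is exact up to a factor $1-O(\ln^2d/d^2)$.
\end{abstract}

\section{Introduction}

Each of $n$ nodes holds a vector $X_i\in\R^d$, and a server wants the mean
\[
X=\frac1n\sum_{i=1}^nX_i .
\]
The nodes send short randomized messages, from which the server computes an estimate $Y$ with $\E Y=X$. Following Kone\v{c}n\'y and Richt\'arik \cite{KR}, we fix node centers $\mu_i\in\R$ and measure the error against
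\[
R=\frac1n\sum_{i=1}^n\|X_i-\mu_i1\|^2,
\]
where $1$ is the all-ones vector. The question is how many bits are needed to guarantee $\E\|Y-X\|^2\le\omega R/n$.

For a simple instance, let each node transmit each centered coordinate with probability $p$, rescaled by $1/p$. This gives $\omega=1/p-1$. It costs $pdr$ bits per node, plus the cost of identifying the coordinates, where $r$ is the length of a floating point number.

\subsection{Background and Contributions}

The main theorem of \cite{KR} (Theorem 6.1) concerns the best such sparsifier when $B$ coordinates are sent in expectation, at $\lceil\log_2d\rceil+r$ bits each. On dense inputs it places $\omega$ between $1/B-1$ and $nd/B-1$, and it gives a closed form for small $B$. The best probabilities for every budget were found in \cite{Wangni,Atomo}.

Outside this family, Suresh et al.\ \cite{Suresh} found the optimal error up to a constant factor for budgets of order at most $nd$. Rotation-based quantizers \cite{Drive,Eden} reach $\omega\approx\pi/2-1$ with one bit per coordinate. Volume arguments give a lower bound of about $\frac d2\log_2(1+1/\omega)$ bits \cite{SSR}. For a different criterion, a sure bound on the error with no unbiasedness, Albasyoni et al.\ \cite{ASCR} determine the expected cost within three bits. Isik et al.\ \cite{Isik} reduce exact optimality, in a private version of the problem, to the choice of a single randomly rotated codebook.

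The sharpest general tools for that choice are classical \cite{Shannon,Sakrison,Zador}. For the upper bound one draws the codebook at random; see \cite{PZ} for a recent study. For the lower bound one replaces every quantization cell by a spherical cap of the same measure. Write
\begin{equation}\label{eq:k}
k(d,\omega)=\frac{d-1}{2}\log_2\Big(1+\frac1\omega\Big)+\frac12\log_2\frac{2\pi d}{1+\omega}-\gamma\log_2e,\qquad\gamma=0.5772\ldots
\end{equation}
For fixed $\omega$, the first argument leads to \eqref{eq:k}, and the second to \eqref{eq:k} with $1$ in place of $\gamma$. The gap of about $0.61$ bits per node does not shrink with $d$. It is the same gap that separates Zador's two bounds on the quantization constant of $\R^d$ \cite{Zador}. Closing it means deciding whether a designed codebook can beat a random one.

We show that asymptotically it cannot. {\em The optimal cost is $k(d,\omega)+o(1)$ bits per node} (Theorem~\ref{thm:main}). The lower bound holds for every $n$ and allows correlated encoders, nonlinear decoders, variable-length messages and any amount of interaction. For example, the best possible error with one bit per coordinate is
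\[
\Big[\frac13+\frac{4}{9d}\Big(\ln\frac{3\pi d}{8}-2\gamma\Big)+O\Big(\frac{\ln^2d}{d^2}\Big)\Big]\frac Rn .
\]
The protocol attaining this is the classical random code. The contribution is the lower bound.

Its geometric core is that small congruent caps of total measure $\lambda$ cover at most $1-e^{-\lambda}+o(1)$ of the sphere (Theorem~\ref{thm:cover}). The problem of such partial coverings goes back to Erd\H{o}s, Few and Rogers \cite{EFR}, who proved a weaker bound for balls in $\R^d$. Hoehner and Kur \cite{HK}, in the latest version known to us, obtain the sharp limit for antipodal families of $e^{o(\sqrt d)}$ caps. Mulgund \cite{Mul} recently proved a sharp inequality for Gaussian half-spaces with no symmetry assumption, using a product inequality of Milman, Nakamura and Tsuji \cite{NT,MNT}.

A direct passage from the sphere to a Gaussian vector breaks down at about $e^{\sqrt d}$ caps, because the fluctuation of the Gaussian norm then changes the measure of a cap by a constant factor. Mean estimation at a constant rate involves $e^{\Theta(d)}$ caps. Our new step is to apply Mulgund's argument {\em locally}, to a small Gaussian displacement in the tangent space at a random point. This was suggested by the principle, familiar from competing particle systems \cite{RA}, that invariance under random displacements forces Poisson statistics at the edge.

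\subsection{Outline}

Section~\ref{sec:model} defines protocols and reduces lower bounds to a single node. Section~\ref{sec:enc} describes the encoder, and Section~\ref{sec:comm} explains how its output is transmitted. Section~\ref{sec:ex} gives examples. Section~\ref{sec:opt} proves optimality. Section~\ref{sec:further} treats Zador's constant and lists what remains open. Two routine proofs are in the appendix.

\section{Protocols}\label{sec:model}

The centers are fixed and public, so we take $\mu_i=0$. Unless stated otherwise, the norms $\|X_i\|$ are public as well. Section~\ref{sec:nonorm} removes this assumption.

\begin{definition}[Protocol and Communication Cost]
All parties share a random seed $\xi$, independent of the data. Given $\xi$, a {\em protocol} is a binary tree. At each internal vertex a designated node broadcasts one bit, which is a measurable function of its vector. At each leaf the server outputs a vector $Y$. The {\em cost} is the supremum over inputs of the expected number of bits sent. In an {\em $M$-ary protocol}, each node instead broadcasts exactly one symbol from an alphabet of size $M$.
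\end{definition}

Private randomness can be included in $\xi$, so our lower bounds cover it.

\begin{definition}[Accuracy]
A protocol is {\em $\omega$-accurate} if $\E Y=X$ and $\E\|Y-X\|^2\le\omega R/n$ for every input. We write $C^*(n,d,\omega)$ for the infimum of the costs of such protocols, and $M^*(n,d,\omega)$ for the least $M$ admitting an $\omega$-accurate $M$-ary protocol.
\end{definition}

Throughout, $d$ exceeds a large absolute constant, and implied constants are absolute unless stated otherwise. The vector $U$ is uniform on the unit sphere $S^{d-1}$, and $U(1)$ is its first coordinate. We put
\[
N=\frac{d-1}2,\qquad v=\frac1{1+\omega},\qquad L(w)=-N\ln(1-w)+\frac12\ln(2\pi dw),\qquad\beta=L'(v)=\frac N{1-v}+\frac1{2v}.
\]
Thus $k(d,\omega)\ln2=L(v)-\gamma$.

A {\em code} is a measurable map $m$ from $S^{d-1}$ to a countable set, together with lengths $\ell_j$ satisfying $\sum_je^{-\ell_j}\le1$. Its centroids are $c_j=\E[U\mid m(U)=j]$. We define
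\[
\ell(m)=\E\,\ell_{m(U)},\qquad V(m)=\E\|c_{m(U)}\|^2=\E\ip{U}{c_{m(U)}}.
\]
The next lemma is an interactive version of a reduction in \cite{Isik}.

\begin{lemma}[Reduction to One Node]\label{lem:red}
If an $\omega$-accurate protocol has finite cost $C$, there is a random code with $\E V(m)\ge v$ and $\E\ell(m)\le(C/n)\ln2$. If an $\omega$-accurate $M$-ary protocol exists, there is a code with at most $M$ values and $V(m)\ge v$.
\end{lemma}

\begin{proof}
Run the protocol on independent copies $U_1,\dots,U_n$ of $U$. Let $\Pi$ consist of $\xi$ and the transcript, and put $Z_i=\E[U_i\mid\Pi]$. For fixed $\xi$, the inputs reaching a given leaf form a product set. So the $U_i$ are conditionally independent given $\Pi$, and $\E\ip{Z_i}{Z_j}=\E\ip{U_i}{U_j}=0$ for $i\ne j$.

Accuracy gives $\E\ip YX=\E\|X\|^2=1/n$ and $\E\|Y\|^2\le(1+\omega)/n$. By the Cauchy--Schwarz inequality,
\[
\frac1{n^2}=\Big(\E\Big\langle Y,\frac1n\sum_iZ_i\Big\rangle\Big)^2\le\frac{1+\omega}{n^3}\sum_i\E\|Z_i\|^2 .
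\]
Hence $\frac1n\sum_i\E\|Z_i\|^2\ge v$.

Choose $i$ uniformly, and fix $\xi$ and the other inputs. Let $m(U_i)$ be the string of all bits sent by node $i$. This string determines the transcript, and the possible strings form a prefix-free set. By Kraft's inequality, their lengths multiplied by $\ln2$ define a code. By conditional independence, $c_{m(U_i)}=Z_i$. This proves the first claim. In the $M$-ary case, let $m(U_i)$ be the symbol of node $i$, and take a realization for which $V(m)$ is at least its mean.
\end{proof}

Let $G(w)=\Prob(U(1)>\sqrt w)$ for $w\ge0$. We use the standard bounds $G(w)\le e^{-Nw}$ and $\E e^{\ip Uy}\le e^{\|y\|^2/(2d)}$, and the following sharper estimate.

\begin{lemma}[Measure of a Cap]\label{lem:cap}
There is a number $A_d=1+O(1/d)$ such that, for $0<w<1$,
\[
\Big(1+\frac{1-w}{2Nw}\Big)^{-1}A_de^{-L(w)}\le G(w)\le A_de^{-L(w)} .
\]
\end{lemma}

\begin{proof}
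The density of $U(1)$ is $f(t)=a_d(1-t^2)^{N-1}$, where $a_d=|S^{d-2}|/|S^{d-1}|$. Put $A_d=\sqrt{2\pi d}\,a_d/(2N)$, which is $1+O(1/d)$ by Stirling's formula. Then $A_de^{-L(t^2)}=a_d(1-t^2)^N/(2Nt)$. The derivative of this function is $-f(t)\big(1+\frac{1-t^2}{2Nt^2}\big)$. Integrate from $\sqrt w$ to $1$.
\end{proof}

\section{A Family of Spherical Encoding Protocols}\label{sec:enc}

The parameter of the encoder is an integer $M\ge2$, which may be random. Independently for each node, the seed supplies $M$ and independent uniform unit vectors $u_1,\dots,u_M$. Let $\kappa=\E\max_{j\le M}u_j(1)$, where the expectation is also over $M$. Node $i$ finds the index $j$ maximizing $\ip{X_i}{u_j}$, and the server sets
\begin{equation}\label{eq:enc}
Y_i=\frac{\|X_i\|}{\kappa}\,u_j,\qquad Y=\frac1n\sum_{i=1}^nY_i .
\end{equation}

\begin{lemma}[Unbiasedness and Mean Squared Error]\label{lem:mse}
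For every input, the estimate \eqref{eq:enc} satisfies $\E Y=X$ and $\E\|Y-X\|^2=(\kappa^{-2}-1)R/n$.
\end{lemma}

\begin{proof}
The law of $Y_i$ is invariant under orthogonal maps fixing $X_i$, and $\E\ip{Y_i}{X_i}=\|X_i\|^2$. So $\E Y_i=X_i$. Since $\|Y_i\|=\|X_i\|/\kappa$, the variance of $Y_i$ is $(\kappa^{-2}-1)\|X_i\|^2$. The $Y_i$ are independent, so their variances add.
\end{proof}

The encoder is therefore $\omega$-accurate as soon as $\kappa^2\ge v$. The following extreme value estimate is proved in the appendix.

\begin{lemma}[Size of the Codebook]\label{lem:size}
There are absolute constants $K_0$ and $0<\delta_0\le1/K_0$ with the following property. Let $\delta=(1+\omega)/d\le\delta_0$. If $|\ln M-L(v)|\le3$ almost surely and $\E\ln M\ge L(v)-\gamma+K_0\delta$, then $\kappa^2\ge v$.
\end{lemma}

\section{Communication Protocols}\label{sec:comm}

It remains to transmit the index $j$. Write $\delta=(1+\omega)/d$ and $\omega_d=\frac1{20}\sqrt{d/\ln d}$. In the first two protocols we assume $\delta\le\delta_0$.

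\subsection{Fixed-length}
Take $M=\lceil\exp(L(v)-\gamma+K_0\delta)\rceil$ and send $j$ as one symbol. Since $L(v)\ge Nv\ge1/(3\delta)$, rounding changes $\ln M$ by $O(\delta)$. Hence
\begin{equation}\label{eq:upM}
\log_2M^*\le k(d,\omega)+O(\delta).
\end{equation}

\subsection{Varying-length}
Let $\bar k=k(d,\omega)+K_0\delta/\ln2$. The seed chooses a length $k'\in\{\lfloor\bar k\rfloor,\lceil\bar k\rceil\}$ with mean $\bar k$. The node uses $M=2^{k'}$ and sends $k'$ bits. Lemma~\ref{lem:size} applies, so
\begin{equation}\label{eq:upC}
C^*/n\le k(d,\omega)+O(\delta).
\end{equation}

\subsection{Sparse}
Let $\omega>\omega_d$, $v_d=1/(1+\omega_d)$ and $p=v/v_d$. The seed activates each node independently with probability $p$. An active node runs the varying-length protocol for $\omega_d$, and its estimate is divided by $p$. An inactive node contributes zero. The result is unbiased, with error parameter at most $(1+\omega_d)/p-1=\omega$. Since $L(v_d)=\frac{dv_d}2+O(\ln d)$,
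\begin{equation}\label{eq:upS}
\frac{C^*}n\le\frac{dv}{2\ln2}\Big(1+O\big(\sqrt{\ln d/d}\big)\Big).
\end{equation}

\subsection{Unknown Norms}\label{sec:nonorm}
Sending a norm as a floating point number would cost more than the precision we aim for. This expense can be avoided.

\begin{lemma}[Unknown Norms]\label{lem:ball}
Suppose that the norms are not public, and that $R$ denotes a public upper bound on every $\|X_i\|^2$. If $\omega\ge d^{-1/2}$, then \eqref{eq:upM}--\eqref{eq:upS} still hold, after a change of the absolute constants.
\end{lemma}

The proof, given in the appendix, reserves a fraction $O(\delta)$ of the messages for short vectors.

\section{Examples}\label{sec:ex}

The following values come from solving \eqref{eq:upC} and \eqref{eq:upS} for $\omega$. By Theorem~\ref{thm:main}, each is optimal up to its error term.

\begin{example}[$b$ bits per coordinate]
Fix $b>0$. At cost $nbd$ we obtain
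\[
\omega=\frac1{4^b-1}+\frac{4^b}{(4^b-1)^2}\cdot\frac{\ln\big(2\pi d\,4^{-b}(1-4^{-b})\big)-2\gamma}{d}+O_b\Big(\frac{\ln^2d}{d^2}\Big).
\]
On dense inputs, Theorem 6.1 of \cite{KR} guarantees $\omega\le(\lceil\log_2d\rceil+r)/b-1$. Table~\ref{tab} compares protocols for $b=1$.
\end{example}

\begin{example}[Very low communication]
At cost $C\le n\sqrt d$ the mean squared error is
\[
\Big(1+O\big(\sqrt{\ln d/d}\big)\Big)\frac{dR}{2C\ln2}-\frac Rn .
\]
This has the same shape as the closed form in \cite{KR} for small budgets.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|}
\hline
Protocol & $\omega$\\
\hline
Sparsification, indices sent \cite{KR} & $\lceil\log_2d\rceil+r-1$\\
Sparsification, shared seed \cite{KR} & $r-1$\\
Rotation and signs \cite{Drive} & $\pi/2-1+o(1)$\\
Optimum over all unbiased protocols & $\frac13+\frac4{9d}\big(\ln\frac{3\pi d}8-2\gamma\big)+O(\ln^2d/d^2)$\\
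\hline
\end{tabular}
\caption{Error $\omega R/n$ with one bit per coordinate.}\label{tab}
\end{table}

\section{Optimal Encoders}\label{sec:opt}

A node can do well on an input only if some codeword scores highly on it, and for each codeword this event is a half-space. The classical cap bound adds the probabilities of these half-spaces as if they were disjoint. We show that they overlap essentially as much as independent events would. Below, the empty set and the whole space also count as half-spaces.

\subsection{Unions of Half-spaces}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the following special case of \cite[Theorem 1.10]{MNT}. It is stated and proved directly as \cite[Lemma 4.1]{Mul}.

\begin{lemma}[Product Inequality \cite{MNT,Mul}]\label{lem:prod}
Let $g$ be a standard Gaussian vector, and let $u_1,\dots,u_M$ be unit vectors. Let $f_j:\R\to[0,\infty)$ be bounded and log-concave, with $\int f_j\varphi>0$ and $\int tf_j(t)\varphi(t)\,dt=0$. Then $\E\prod_jf_j(\ip g{u_j})\ge\prod_j\int f_j\varphi$.
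\end{lemma}

The proof of the next lemma is Mulgund's tilting argument \cite[Section 5]{Mul}, run with unequal thresholds.

\begin{lemma}[Gaussian Half-spaces]\label{lem:gauss}
There is an absolute constant $K$ such that, for countably many half-spaces $H_j$ with $p_j=\Prob(g\in H_j)$,
\[
\Prob\Big(g\in\bigcup_jH_j\Big)\le1-e^{-\sum_jp_j}+K\sum_jp_j^{3/2}.
\]
\end{lemma}

\begin{proof}
Let $s=\varphi/\Phi$. The map $z\mapsto z+s(z)$ is an increasing bijection from $\R$ onto $(0,\infty)$. Define
\[
\psi(z+s(z))=\ln\Phi(z)+\tfrac12s(z)^2 .
\]
Then $\psi$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$, and $\psi'(z+s(z))=s(z)$ \cite[Proposition 5.3]{Mul}. We first show that, for finitely many unit vectors $u_j$ and numbers $b_j>0$,
\begin{equation}\label{eq:tilt}
\Prob\big(\ip g{u_j}\le b_j\text{ for all }j\big)\ge\exp\sum_j\psi(b_j).
\end{equation}

Consider $J(y)=\sum_j\psi(b_j+\ip y{u_j})-\|y\|^2/2$ on the open set where it is defined. This set contains $0$, and $J$ tends to $-\infty$ at its boundary and at infinity. So $J$ has a maximizer $y$. Write $b_j+\ip y{u_j}=z_j+s_j$ with $s_j=s(z_j)$. Stationarity gives $y=\sum_js_ju_j$.

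Put $f_j(t)=e^{s_jt}\,1_{\{t\le z_j+s_j\}}$. Completing the square gives
\[
\int f_j\varphi=e^{\psi(z_j+s_j)},\qquad\int tf_j(t)\varphi(t)\,dt=e^{s_j^2/2}\big(s_j\Phi(z_j)-\varphi(z_j)\big)=0.
\]
After translating $g$ by $y$, the probability in \eqref{eq:tilt} becomes $e^{-\|y\|^2/2}\,\E\prod_jf_j(\ip g{u_j})$. By Lemma~\ref{lem:prod}, this is at least $e^{J(y)}\ge e^{J(0)}$. This proves \eqref{eq:tilt}.

Now let $b=z+s(z)\to\infty$ and $p=1-\Phi(b)$. Since $zs(z)\to0$, we have $s(z)\sim\varphi(z)\sim\varphi(b)\sim bp$. Thus $1-\Phi(z)\le p+s(z)\varphi(z)=p+O(b^2p^2)$. So there is $p_0\in(0,\frac12)$ such that
\[
\psi(b)\ge\ln\Phi(z)\ge-p-p^{3/2}\qquad\text{whenever }p\le p_0 .
\]
For a finite family, \eqref{eq:tilt} now shows that $g$ avoids all half-spaces with $p_j\le p_0$ with probability at least $e^{-\sum p_j}-\sum p_j^{3/2}$. Each remaining half-space has probability $p_j\le p_0^{-1/2}p_j^{3/2}$, and we apply the union bound to these. Countable families follow by taking limits.
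\end{proof}

We now transfer this to the sphere. Let $\zeta$ be independent of $U$, with the law of $\chi^2_{d-1}/(d-1)$. Then
\[
\E\zeta=1,\qquad\operatorname{Var}\zeta=1/N,\qquad\E e^{t\zeta}=(1-t/N)^{-N}\quad(t<N).
\]
For $0<\theta<1$ define two random radii
\begin{equation}\label{eq:radii}
\rho=\sqrt{1+\theta(\zeta-1)},\qquad\tilde\rho=\sqrt{1+\theta(\zeta/2-1)} .
\end{equation}

\begin{lemma}[Half-spaces and the Sphere]\label{lem:sphere}
For countably many half-spaces $H_j\subseteq\R^d$, let $\Lambda=\sum_j\Prob(\rho U\in H_j)$ and $\tilde\Lambda=\sum_j\Prob(\tilde\rho U\in H_j)$. If both are finite, then
\[
\Prob\Big(\rho U\in\bigcup_jH_j\Big)\le1-e^{-\Lambda}+K\sqrt{\Lambda\tilde\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $x$ be uniform on the sphere. Given $x$, let $g,g'$ be independent standard Gaussian vectors in $x^\perp$, and put
\[
Z=\sqrt{1-\theta}\,x+\sqrt{\tfrac{\theta}{d-1}}\,g,\qquad Z'=\sqrt{1-\theta}\,x+\sqrt{\tfrac{\theta}{d-1}}\,g' .
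\]
Both $Z$ and $(Z+Z')/2$ have rotation invariant laws. Computing their norms shows that they are distributed as $\rho U$ and $\tilde\rho U$, respectively.

Let $p_j=\Prob(Z\in H_j\mid x)$, so that $\sum_j\E p_j=\Lambda$. Since $H_j$ is convex,
\[
\sum_j\E p_j^2=\sum_j\Prob(Z\in H_j,\ Z'\in H_j)\le\sum_j\Prob\Big(\frac{Z+Z'}2\in H_j\Big)=\tilde\Lambda .
\]
Given $x$, each event $\{Z\in H_j\}$ says that $g$ lies in a half-space of $x^\perp$. Apply Lemma~\ref{lem:gauss} and average over $x$. Jensen's inequality gives $\E e^{-\sum p_j}\ge e^{-\Lambda}$. The Cauchy--Schwarz inequality gives $\sum_j\E p_j^{3/2}\le(\Lambda\tilde\Lambda)^{1/2}$.
\end{proof}

The radius $\rho$ differs from $1$ by about $\theta/\sqrt d$, whereas $\tilde\rho$ falls short of $1$ by an amount of order $\theta$. We can therefore choose $\theta$ so that the first change is negligible and the second makes $\tilde\Lambda$ small.

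\subsection{Partial Coverings}

\begin{theorem}[Random Partial Coverings are Optimal]\label{thm:cover}
Let $d\to\infty$. Take $M=M(d)$ congruent caps on $S^{d-1}$, each of normalized measure $\mu=\mu(d)$, where $\mu\to0$ and $M\mu\to\lambda<\infty$. Then their union has measure at most $1-e^{-\lambda}+o(1)$. Independent uniform caps attain this value in expectation.
\end{theorem}

\begin{proof}
The last claim follows from $(1-\mu)^M\to e^{-\lambda}$.

Write the caps as $\{u:\ip u{u_j}>\sqrt v\}$, and define $\omega$ and $\beta$ from $v$ as before. Since $\sqrt d\,U(1)$ is asymptotically normal and $\mu=G(v)\to0$, we have $dv\to\infty$. Hence $\mu\sim A_de^{-L(v)}$ by Lemma~\ref{lem:cap}, and $\beta v=N/\omega+\frac12\to\infty$. The same lemma gives, for every $y>-1$,
\begin{equation}\label{eq:dilate}
G\Big(\frac v{1+y}\Big)\le A_de^{-L(v)}\sqrt{1+y}\,\Big(1+\frac{y}{\omega(1+y)}\Big)_+^N\le A_de^{-L(v)}e^{\beta vy}.
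\end{equation}

Fix $\epsilon>0$. Put $T=\min\{\sqrt{\beta v},\ln d\}$, $\theta=T/(\beta v)$ and $\rho_0^2=1-\epsilon/(\beta v)$. Apply Lemma~\ref{lem:sphere} to $H_j=\{z:\ip z{u_j}>\rho_0\sqrt v\}$. By \eqref{eq:dilate},
\begin{align*}
\Lambda&\le(\lambda+o(1))\,\E\exp\frac{T(\zeta-1)+\epsilon}{\rho_0^2}=\lambda e^\epsilon+o(1),\\
\tilde\Lambda&\le(\lambda+o(1))\,\E\exp\frac{T(\zeta/2-1)+\epsilon}{\rho_0^2}=o(1).
\end{align*}
Here we used $T\to\infty$ and $T^2/d\to0$.

If $U$ lies in one of the caps and $\rho\ge\rho_0$, then $\rho U\in\bigcup_jH_j$. The event $\{\rho\ge\rho_0\}=\{T(\zeta-1)\ge-\epsilon\}$ is independent of $U$, and its probability tends to one. So the union has measure at most $1-\exp(-\lambda e^\epsilon)+o(1)$. Let $\epsilon\to0$.
\end{proof}

\subsection{Optimal Codes for a Single Node}

Variable-length codes can have cells of very different sizes, which Theorem~\ref{thm:cover} does not cover. We return to Lemma~\ref{lem:sphere} and control all sizes at once through Kraft's inequality.

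\begin{lemma}[Length of a Code]\label{lem:code}
Let $0<\omega\le\omega_d$. There is $\beta'>0$, depending only on $d$ and $\omega$, such that every code satisfies
\[
\ell(m)\ge L(v)-\gamma+\beta'\big(V(m)-v\big)-O(\ln^2d/d).
\]
\end{lemma}

\begin{proof}
Assume $\ell(m)<\infty$. Put $T=20\ln d$ and $D=Nv^2/(1-v)$. For large $d$, the assumption on $\omega$ gives
\begin{equation}\label{eq:range}
v\ge19\sqrt{\ln d/d},\qquad\beta v\ge D\ge9T,\qquad\frac{2\omega^2}N\le\frac1{4T}.
\end{equation}
We use the radii \eqref{eq:radii} with $\theta=T/(\beta v)$.

\medskip\noindent{\em Step 1: one codeword.} For $b>0$ let
\[
F(b)=\max\Big\{0,\ \sup_{0\le w<1}\big(bw+\ln G(w)\big)\Big\}.
\]
This function is nondecreasing and $1$-Lipschitz. For all $c\in\R^d$, $a>0$ and $t\in\R$,
\begin{equation}\label{eq:one}
\Prob\big(\beta(2\ip{aU}c-\|c\|^2)>t\big)\le e^{F(\beta a^2)-t}.
\end{equation}
This is trivial if $t<0$ or $c=0$. Otherwise the event implies $\ip U{c/\|c\|}>\sqrt{t/(\beta a^2)}$, and the bound follows from the definition of $F$.

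\medskip\noindent{\em Step 2: the function $F$ near $\beta$.} Let $F_0=\beta v-L(v)+\ln A_d$. We claim that
\begin{equation}\label{eq:F}
F(\beta+h/v)\le F_0+h+\frac{h^2}{4T}\qquad\text{for }|h|\le T.
\end{equation}

Let $w_0=N^{-1/2}$, so that $w_0=o(v)$. On $[w_0,1)$ we have $L''(w)\ge N/(2(1-w)^2)$. Integrating twice from $v$, and writing $q=(1-w)/(1-v)$, we get
\[
L(w)\ge L(v)+\beta(w-v)+\tfrac N2(q-1-\ln q).
\]
Put $z=2\omega h/N$, and note that $|z|\le\frac12$. For $w\ge w_0$, Lemma~\ref{lem:cap} gives
\begin{align*}
(\beta+h/v)w+\ln G(w)&\le F_0+h+\tfrac N2\big(z(1-q)-(q-1-\ln q)\big)\\
&\le F_0+h+\tfrac N2\big(z-\ln(1+z)\big).
\end{align*}
The last term is at most $Nz^2/2\le h^2/(4T)$, by \eqref{eq:range}.

For $w\le w_0$, the bound $G(w)\le e^{-Nw}$ gives
\[
(\beta+h/v)w+\ln G(w)\le(\beta-N+T/v)w_0=\frac{w_0}v\Big(D+T+\frac12\Big)=o(D).
\]
On the other hand, $\frac v{1-v}+\ln(1-v)\ge\frac{v^2}{2(1-v)}$, as the power series show. So $F_0\ge D/2-\ln d$, and $F_0+h\ge D/3>0$. This proves \eqref{eq:F}.

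\medskip\noindent{\em Step 3: averaging over the radius.} We have $\beta\rho^2=\beta+h/v$ with $h=T(\zeta-1)$.

First consider the event $\{\zeta>3/2\}$. By the Lipschitz property, $F(\beta\tilde\rho^2)\le F(\beta\rho^2)\le F_0+T\zeta/v$ there. The event has probability $e^{-\Omega(d)}$, while $\E e^{2T\zeta/v}=e^{O(\sqrt{d\ln d})}$. By the Cauchy--Schwarz inequality, it contributes at most $e^{F_0-\Omega(d)}$ to each of $\E e^{F(\beta\rho^2)}$ and $\E e^{F(\beta\tilde\rho^2)}$.

On $\{\zeta\le3/2\}$ we have $|h|\le T$, and \eqref{eq:F} gives
\[
e^{F(\beta\rho^2)-F_0}\le1+h+O(h^2e^{2|h|}),\qquad F(\beta\tilde\rho^2)\le F\Big(\beta-\frac T{4v}\Big)\le F_0-\frac{15T}{64}.
\]
The first majorant is positive on $\{\zeta>3/2\}$, so we may integrate it over the whole space. We have $\E h=0$ and $\E h^2e^{2|h|}=O(T^2/d)$. Hence there is a number $A$ with
\begin{equation}\label{eq:A}
\E e^{F(\beta\rho^2)}\le A,\qquad\E e^{F(\beta\tilde\rho^2)}\le d^{-4}A,\qquad\ln A=F_0+O(T^2/d).
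\end{equation}

\medskip\noindent{\em Step 4: the best codeword.} Let
\[
S=\sup_j\big\{\beta(2\ip{\rho U}{c_j}-\|c_j\|^2)-\ell_j\big\}.
\]
The event $\{S>t\}$ says that $\rho U$ lies in a union of half-spaces. Put $\lambda=Ae^{-t}$. By \eqref{eq:one}, \eqref{eq:A} and $\sum_je^{-\ell_j}\le1$, these half-spaces have $\Lambda\le\lambda$ and $\tilde\Lambda\le d^{-4}\lambda$. Lemma~\ref{lem:sphere} and the trivial bound $1$ give
\[
\Prob(S>t)\le1-e^{-\lambda}+\min\{e^{-\lambda},Kd^{-2}\lambda\}\le1-e^{-\lambda}+d^{-1}\sqrt{K\lambda}\,e^{-\lambda/2}.
\]
As a function of $t$, the term $1-e^{-\lambda}$ is the tail of a Gumbel law with mean $\ln A+\gamma$. The last term has integral $O(1/d)$ over $t\in\R$. Therefore
\[
\E S\le\beta v-L(v)+\gamma+O(T^2/d).
\]

For a lower bound on $\E S$, choose $j=m(U)$. Since $\rho$ is independent of $U$,
\[
\E S\ge\beta(2\E\rho-1)V(m)-\ell(m).
\]
The inequality $\sqrt{1+y}\ge1+y/2-y^2/2$, valid for $y\ge-1$, gives $2\E\rho-1\ge1-\theta^2/N$. Put $\beta'=\beta(1-\theta^2/N)$. Then $(\beta-\beta')v=T\theta/N=O(T/d)$. Comparing the two bounds on $\E S$ proves the lemma.
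\end{proof}

\subsection{The Optimal Trade-off}

\begin{theorem}[Optimal Communication Cost for a Given MSE]\label{thm:main}
Let $k(d,\omega)$ be given by \eqref{eq:k}, and let $\omega_d=\frac1{20}\sqrt{d/\ln d}$. The following hold as $d\to\infty$, uniformly in $n\ge1$.
\begin{enumerate}
\item[(i)] Uniformly for $0<\omega\le\omega_d$,
\[
\frac{C^*(n,d,\omega)}n=k(d,\omega)+O\Big(\frac{\ln^2d+\omega}d\Big).
\]
\item[(ii)] Uniformly for $\omega>\omega_d$,
\[
\frac{C^*(n,d,\omega)}n=\frac{d\log_2e}{2(1+\omega)}\Big(1+O\big(\sqrt{\ln d/d}\big)\Big).
\]
\item[(iii)] For every positive sequence $\omega=o(d)$,
\[
\log_2M^*(n,d,\omega)=k(d,\omega)+o(1).
\]
\end{enumerate}
For $\omega\ge d^{-1/2}$, all three statements also hold when the norms are not public and $R$ is a public upper bound on every $\|X_i\|^2$.
\end{theorem}

\begin{proof}
The upper bounds are \eqref{eq:upM}--\eqref{eq:upS} and Lemma~\ref{lem:ball}. Lemma~\ref{lem:red} uses only unit vectors, so the lower bounds below apply to both models.

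(i) Average Lemma~\ref{lem:code} over the random code of Lemma~\ref{lem:red}, and use $\E V(m)\ge v$.

(ii) For every $c$ we have $\E\exp\big(\frac d2(2\ip Uc-\|c\|^2)\big)\le1$. By Jensen's inequality, every code therefore satisfies
\[
\frac d2V(m)-\ell(m)\le\ln\sum_je^{-\ell_j}\,\E\exp\Big(\frac d2\big(2\ip U{c_j}-\|c_j\|^2\big)\Big)\le0 .
\]
Now apply Lemma~\ref{lem:red}.

(iii) Here $dv\to\infty$, so $G(v)\sim e^{-L(v)}\to0$. Suppose that $\ln M^*\le L(v)-\gamma-\epsilon$ along a subsequence, for some $\epsilon>0$. Put $M=\lceil e^{L(v)-\gamma-\epsilon}\rceil$, so that $MG(v)\to\lambda=e^{-\gamma-\epsilon}$.

Take the code of Lemma~\ref{lem:red}. Let $u_1,\dots,u_M$ be unit vectors that include the directions of its nonzero centroids. Define
\[
W=\beta\big(\max_j\ip U{u_j}_+^2-v\big).
\]
Since $2\ip Uc-\|c\|^2\le\ip U{c/\|c\|}_+^2$, we have $\E W\ge\beta(V(m)-v)\ge0$.

Fix $t\in\R$. For large $d$, the event $\{W>t\}$ is a union of $M$ caps of measure $G(v+t/\beta)$. Both $\beta v$ and $\beta(1-v)$ tend to infinity, so $L'/\beta\to1$ uniformly between $v$ and $v+t/\beta$. Lemma~\ref{lem:cap} gives $MG(v+t/\beta)\to\lambda e^{-t}$. By Theorem~\ref{thm:cover},
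\[
\limsup\Prob(W>t)\le1-\exp(-\lambda e^{-t}).
\]
Moreover, $L'\ge N/(1-v)\ge\beta/2$ on $[v,1)$. So the union bound gives $\Prob(W>t)\le2e^{-t/2}$ for all $t\ge0$, once $d$ is large. We may thus apply the reverse Fatou lemma to $\E W=\int(\Prob(W>t)-1_{\{t<0\}})\,dt$. It yields $\limsup\E W\le\ln\lambda+\gamma=-\epsilon$, a contradiction.
\end{proof}

\section{Further Considerations}\label{sec:further}

\subsection{Zador's Constant}

Lemma~\ref{lem:code} is uniform as $\omega\to0$, so it also applies to high-resolution quantization. Let $Q_d$ be the limit, as $M\to\infty$, of $M^{2/d}$ times the least mean squared error of an $M$-point quantizer for the uniform law on $[0,1]^d$. Let $|B_d|$ be the volume of the unit ball of $\R^d$. Zador \cite{Zador} proved
\[
\frac d{d+2}\le Q_d|B_d|^{2/d}\le\Gamma\Big(1+\frac2d\Big).
\]
The two sides are $1-2/d$ and $1-2\gamma/d$, up to $O(1/d^2)$.

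\begin{corollary}[Zador's Upper Bound is Sharp]
We have $Q_d|B_d|^{2/d}=\Gamma(1+2/d)-O(\ln^2d/d^2)$.
\end{corollary}

\begin{proof}
We prove the claim in dimension $d-1=2N$. By Zador's theorem for Riemannian manifolds \cite{Gruber}, $U$ has $M$-point quantizers with mean squared error at most
\[
\epsilon_M=(1+o(1))\,Q_{d-1}\big(|S^{d-1}|/M\big)^{1/N}\qquad(M\to\infty,\ d\text{ fixed}).
\]
With all lengths equal to $\ln M$, such a quantizer is a code with $V(m)\ge1-\epsilon_M$. Apply Lemma~\ref{lem:code} with $v=1-\epsilon_M$, and let $M\to\infty$. This gives
\[
N\ln Q_{d-1}+\ln|S^{d-1}|\ge\tfrac12\ln(2\pi d)-\gamma-O(\ln^2d/d).
\]
Since $|S^{d-1}|=\sqrt{2\pi d}\,|B_{d-1}|/A_d$, we get $\ln\big(Q_{d-1}|B_{d-1}|^{1/N}\big)\ge-\gamma/N-O(\ln^2d/d^2)$. Finally, $\ln\Gamma(1+1/N)=-\gamma/N+O(1/d^2)$.
\end{proof}

\subsection{Open Questions}

The encoder \eqref{eq:enc} searches an exponentially large codebook. We do not know an efficient encoder within $o(1)$ bits of optimal. For expected budgets below order $\sqrt{d\ln d}$ bits per node, part (ii) of Theorem~\ref{thm:main} is a routine estimate with a small relative error, and does not give a vanishing additive error throughout that range. The theorem also concerns unbiased protocols on worst-case inputs. Biased protocols, or protocols adapted to sparse inputs, can cost less.

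\begin{thebibliography}{99}\small
\bibitem{ASCR} A. Albasyoni, M. Safaryan, L. Condat and P. Richt\'arik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
\bibitem{EFR} P. Erd\H{o}s, L. Few and C. A. Rogers. The amount of overlapping in partial coverings of space by equal spheres. {\em Mathematika} 11, 1964.
\bibitem{Gruber} P. M. Gruber. Optimum quantization and its applications. {\em Adv. Math.} 186, 2004.
\bibitem{HK} S. Hoehner and G. Kur. On the optimality of random partial sphere coverings in high dimensions. Preprint, 2025.
\bibitem{Isik} B. Isik, W.-N. Chen, A. \"Ozg\"ur, T. Weissman and A. No. Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation. {\em NeurIPS}, 2023.
\bibitem{KR} J. Kone\v{c}n\'y and P. Richt\'arik. Randomized distributed mean estimation: accuracy vs communication. arXiv:1611.07555, 2016.
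\bibitem{MNT} E. Milman, S. Nakamura and H. Tsuji. The Gaussian conjugate Rogers--Shephard inequality. arXiv:2602.07981, 2026.
\bibitem{Mul} A. Mulgund. Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087, 2026.
\bibitem{NT} S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.
\bibitem{PZ} L. Pronzato and A. Zhigljavsky. Non-asymptotic quantisation of spherically symmetric distributions. arXiv:2605.12568, 2026.
\bibitem{RA} A. Ruzmaikina and M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. {\em Ann. Probab.} 33, 2005.
\bibitem{SSR} M. Safaryan, E. Shulgin and P. Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. {\em Inf. Inference} 11, 2022.
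\bibitem{Sakrison} D. J. Sakrison. A geometric treatment of the source encoding of a Gaussian random variable. {\em IEEE Trans. Inform. Theory} 14, 1968.
\bibitem{Shannon} C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. {\em Bell Syst. Tech. J.} 38, 1959.
\bibitem{Suresh} A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan. Distributed mean estimation with limited communication. {\em ICML}, 2017.
\bibitem{Drive} S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak and M. Mitzenmacher. DRIVE: one-bit distributed mean estimation. {\em NeurIPS}, 2021.
\bibitem{Eden} S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak and M. Mitzenmacher. EDEN: communication-efficient and robust distributed mean estimation for federated learning. {\em ICML}, 2022.
\bibitem{Atomo} H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos and S. Wright. ATOMO: communication-efficient learning via atomic sparsification. {\em NeurIPS}, 2018.
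\bibitem{Wangni} J. Wangni, J. Wang, J. Liu and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. {\em NeurIPS}, 2018.
\bibitem{Zador} P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. {\em IEEE Trans. Inform. Theory} 28, 1982.
\end{thebibliography}

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $I(t)=-\ln\Prob(U(1)>t)$ on $(-1,1)$, and let $q$ be its inverse. Put $t_0=\sqrt v$ and $y_0=I(t_0)$. Note that $\delta=1/(dv)$. Lemma~\ref{lem:cap} gives $y_0=L(v)+O(\delta)$ and, for $t>0$,
\begin{equation}\label{eq:haz}
\frac{2Nt}{1-t^2}\le I'(t)\le\frac{2Nt}{1-t^2}+\frac1t .
\end{equation}

Let $\tau=\max_ju_j(1)$ and $x=I(\tau)-y_0$. Given $M$, the variable $I(\tau)$ is the maximum of $M$ independent standard exponentials. Its mean is $\sum_{j\le M}1/j\ge\ln M+\gamma$. Since $|\ln M-y_0|\le4$ for small $\delta_0$, we get
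\[
\E x\ge K_0\delta-O(\delta),\qquad\Prob(x>a)\le e^{4-a},\qquad\Prob(x<-a)\le\exp(-e^{a-4}).
\]
In particular, $\E x^2e^{|x|/2}=O(1)$.

With $f$ the density of $U(1)$, we have $I''=I'(I'+f'/f)$. At $y=I(t)$ with $t\ge t_0/2$, inequality \eqref{eq:haz} therefore gives
\[
0\le-\frac{q''(y)}{q'(y)}=1-\frac{(d-3)t}{(1-t^2)I'(t)}\le\frac{2}{(d-1)t^2}\le10\delta .
\]
On the event $\{\tau\ge t_0/2\}$, Taylor's formula now yields
\begin{equation}\label{eq:taylor}
I'(t_0)(\tau-t_0)\ge x-5\delta x^2e^{10\delta|x|}.
\end{equation}

It remains to treat the complementary event, on which the right side of \eqref{eq:taylor} is negative. This event is $\{x<-a\}$ with $a=I(t_0)-I(t_0/2)$. By \eqref{eq:haz}, $a\ge N\ln(1+\frac3{4\omega})$ and $a\ge1/(4\delta)$. Also $t_0I'(t_0)\le1+2N/\omega\le3e^a$. Since $\tau\ge u_1(1)$, the $L^2$ norm of $(t_0-\tau)_+$ is at most $t_0+d^{-1/2}\le2t_0$. By the Cauchy--Schwarz inequality,
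\[
\E\big[I'(t_0)(t_0-\tau)\,1_{\{\tau<t_0/2\}}\big]\le6e^a\exp(-e^{a-4}/2)=O(1/a)=O(\delta).
\]
Together with \eqref{eq:taylor}, this gives $I'(t_0)(\kappa-t_0)\ge K_0\delta-O(\delta)$, with an implied constant independent of $K_0$. Choosing $K_0$ large gives $\kappa\ge t_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Take $R=1$. The nodes act independently, so it suffices to encode one vector $x$ of the unit ball without bias and with variance at most $\omega$. Put $\Delta=\frac18\min\{1,\omega\}$ and $\omega'=(1+\Delta)\omega$.

{\em Short vectors.} If $\|x\|\le1-\Delta$, round $\|x\|$ randomly and without bias to a grid in $[0,1-\Delta]$ with $O(1/\Delta)$ points and spacing at most $\Delta$. Encode the direction independently, with the fixed-length protocol for $\omega'$. The variance is at most
\[
\omega'(1-\Delta)^2+\Delta^2/4\le\omega(1-\Delta)+\Delta^2/4\le\omega-\Delta^2 .
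\]
We have $L(v)-L(1/(1+\omega'))\ge N\Delta/(2(1+\omega))\ge\Delta/(5\delta)$. So the number of messages used is
\[
M_0=O\big(\Delta^{-1}e^{-\Delta/(5\delta)}\big)\,e^{L(v)}=O(\delta)\,e^{L(v)} .
\]
For $\omega\ge1$ the last step holds because $\Delta$ is constant. For $d^{-1/2}\le\omega\le1$ it holds because $\Delta/\delta\ge\sqrt d/16$.

{\em Unit vectors.} Of the $M$ messages in the fixed-length or varying-length protocol, reserve $M_0$ for short vectors. Use the other $M-M_0$ as a spherical codebook for unit vectors. This lowers $\ln M$ by $O(\delta)$. After increasing the $O(\delta)$ term in the choice of $M$, Lemma~\ref{lem:size} still gives variance at most $\omega$.

{\em The remaining vectors.} If $\|x\|=1-p\Delta$ with $0<p<1$, encode $(1-\Delta)x/\|x\|$ with probability $p$, and $x/\|x\|$ otherwise. The result is unbiased, with variance at most
\[
p(\omega-\Delta^2)+(1-p)\omega+p(1-p)\Delta^2\le\omega .
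\]
This proves \eqref{eq:upM} and \eqref{eq:upC}. In the sparse protocol, where $p=v/v_d$, the variance is at most $(\omega_d+\|x\|^2)/p-\|x\|^2\le\omega$. This proves \eqref{eq:upS}.
\end{proof}

\end{document}
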